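# A SHORT PROOF OF THE NONPARAMETRIC ORACLE PROPERTY OF THE ADAPTIVE COSSO

Claude

*Autonomous unpublished manuscript*

*Abstract:* Storlie, Bondell, Reich, and Zhang (2011) showed that the adaptive COSSO can discard all uninformative predictors in an additive model while estimating the regression surface at the optimal rate. Their argument draws on metric entropy, empirical process theory, an earlier rate theorem for smoothing splines, and the spectrum of a spline kernel. We give a self-contained proof that uses none of these. A single inequality, obtained from linear interpolation and the variance of a quadratic form, controls the initial estimate, the final estimate, and the selection threshold. The proof requires only bounded fourth moments and does not use periodicity. With a slightly larger exponent in the weights, it also gives the oracle property for random designs.

*Key words and phrases:* Adaptive COSSO, additive model, linear interpolation, oracle property, smoothing spline ANOVA, variable selection.

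## 1. Introduction

Suppose that $y_i=f_0(\boldsymbol x_i)+\varepsilon_i$, $i=1,\ldots,n$, where $\boldsymbol x_i\in[0,1]^p$, the errors are independent and centered, and $f_0$ is a sum of smooth functions of the individual predictors. Some of these functions may vanish. The COSSO of Lin and Zhang (2006) looks for them by penalizing a sum of component norms. Storlie, Bondell, Reich, and Zhang (2011), hereafter SBRZ, added data-driven weights in the manner of Zou (2006) to obtain the adaptive COSSO (ACOSSO). Their main result is that, for periodic functions on a tensor product design, the ACOSSO has the nonparametric *(np)-oracle* property: it attains the optimal rate $n^{-2/5}$ and removes every uninformative predictor with probability tending to one.

The proof in SBRZ has several substantial inputs. The rate comes from an entropy bound for Sobolev balls and from Lemma 8.4 and the proof of Theorem 10.2 of van de Geer (2000), which involve chaining, peeling, and a case analysis. The weights are controlled by a theorem of Lin (2000). Selection is treated by reparametrizing the criterion, diagonalizing the Gram matrices, and applying the eigenvalue asymptotics of Utreras (1983).

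We know of no other proof of this result. Analyses of related estimators also use entropy (Meier, van de Geer, and Bühlmann (2009), Sadhanala and Tibshirani (2019), Tan and Zhang (2019)), or kernel eigenvalues and concentration inequalities (Koltchinskii and Yuan (2010)). Selection consistency for other adaptively weighted procedures is established in Bach (2008) and Huang, Horowitz, and Wei (2010).

How much of this machinery is needed? We show that it is enough to project the noise onto spaces of piecewise linear functions. The closest earlier arguments are those of Dalalyan, Hebiri, and Lederer (2017) and Ortelli and van de Geer (2021), who use projections in place of entropy for $\ell_1$ and total variation penalties. They work with Gaussian noise and one subspace matched to the tuning parameter, and their rates carry a logarithmic factor. Because the ACOSSO penalty is random, we control a whole nested sequence of subspaces at once, as is done under moment conditions in model selection (Baraud (2000)). The subspace can then be chosen after seeing the data.

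Section 2 defines the estimators, and Section 3 presents the noise bound. Section 4 states the two theorems and two corollaries of SBRZ, with their numbering. The np-oracle property and the general rate theorem are obtained in full, under weaker hypotheses. Two side statements of SBRZ are false without further conditions, and for these we give counterexamples and corrected versions. Section 5 concludes, and the appendix contains the proofs.

## 2. Smoothing Splines and the ACOSSO

Let $\mathcal S^2$ consist of the functions $g$ on $[0,1]$ with $g,g'$ absolutely continuous and $g''\in L_2$, with squared norm

$$\Big(\int_0^1 g\Big)^2+\Big(\int_0^1 g'\Big)^2+\int_0^1 (g'')^2. \tag{2.1}$$

The subspace $\mathcal S^2_{\rm per}$ is defined by $g(0)=g(1)$ and $g'(0)=g'(1)$. Fix either space, and let $\mathcal F_j$ be the set of its members that integrate to zero, viewed as functions of $x_j$. We assume that $p$ is fixed and that

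$$f_0\in\mathcal F=\{1\}\oplus\mathcal F_1\oplus\cdots\oplus\mathcal F_p .$$

Write $P^jf$ for the component of $f$ in $\mathcal F_j$ and $\|P^jf\|_{\mathcal F}$ for its norm under (2.1). The uninformative predictors are indexed by $U=\{j:P^jf_0\equiv0\}$.

Let $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$, where a function stands for its vector of values at the design points. We write $f^\circ=f-\langle f,1\rangle_n$ for the centered version of $f$. For weights $0<w_j\le\infty$, and with $\infty\cdot0=0$, put

$$J(f)=\sum_{j=1}^p\|P^jf\|_{\mathcal F},\qquad J_w(f)=\sum_{j=1}^pw_j\|P^jf\|_{\mathcal F},\qquad S(f)=\sum_{j=1}^p\|P^jf\|^2_{\mathcal F}.$$

Given $\lambda_0,\lambda>0$, the smoothing spline $\tilde f$ and the ACOSSO estimate $\hat f$ minimize over $\mathcal F$, respectively,

$$\|y-f\|_n^2+\lambda_0S(f), \tag{2.2}$$

$$\|y-f\|_n^2+\lambda J_w(f). \tag{2.3}$$

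Both criteria are convex, lower semicontinuous, and coercive, so minimizers exist. Our results apply to any of them. The weights proposed by SBRZ are

$$w_j=\|P^j\tilde f\|_{L_2}^{-\gamma},\qquad\text{with }\gamma>0\text{ and }\lambda_0\sim n^{-4/5}. \tag{2.4}$$

Here $a_n\sim b_n$ means that $a_n/b_n$ and $b_n/a_n$ are both $O_p(1)$. The quantities $\lambda_0$, $\lambda$, and $w_j$ depend on $n$ and, unless stated otherwise, may depend on the data. The letter $C$ denotes constants that do not depend on $n$.

## 3. A Bound on the Noise

Throughout, we assume that

$$\varepsilon_1,\ldots,\varepsilon_n\text{ are independent},\qquad \mathrm E\,\varepsilon_i=0,\qquad \mathrm E\,\varepsilon_i^4\le\mu^2, \tag{3.1}$$

for a constant $\mu$. The variances $\sigma_i^2\le\mu$ may differ. The uniform sub-Gaussian condition of SBRZ implies (3.1).

**Lemma 1.** (Noise Bound) *For any fixed design there is a random variable $Z\ge0$, with $\mathrm E Z^2$ bounded by a constant depending only on $p$ and $\mu$, such that*

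$$2|\langle\varepsilon,h\rangle_n|\le Z\sqrt{\frac kn}\,\Big\{\|h\|_n+\frac{J(h)}{k^2}\Big\}\qquad\text{for all }h\in\mathcal F\text{ and all real }k\ge1. \tag{3.2}$$

The factor $\sqrt{k/n}$ is the size of the noise in a space of dimension about $k$. The term $J(h)/k^2$ is the error of linear interpolation with about $k$ knots.

Inequalities of this shape are known. Optimizing over $k$ gives a bound of the type in Lemma 8.4 of van de Geer (2000), and Koltchinskii and Yuan (2010) use a Rademacher version at a single scale. Our contribution is the direct derivation and the use made of the free parameter $k$.

### 3.1. Choosing the resolution

Since $Z$ does not depend on $k$, we may choose $k$ in any way we like. Taking $k=1$ bounds the selection threshold. Taking $k=n^{1/5}$ gives the rate of $\tilde f$. For $\hat f$ we take $k$ just large enough that the penalty absorbs the last term in (3.2). This covers constant and nonconstant $f_0$ together, and the intercept needs no separate treatment.

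## 4. Asymptotic Properties

Put $w_*=\min_jw_j$. The first result places no restriction on the design points.

**Theorem 1.** (Convergence Rate) *Take any fixed design. Let $w_j^{-1}=O_p(1)$ for all $j$, let $w_j=O_p(1)$ for $j\notin U$, and let $\lambda^{-1}=O_p(n^{4/5})$.*

(i) *If $f_0$ is not constant, then $\|\hat f-f_0\|_n=O_p(\lambda^{1/2}w_*^{1/2})$ and $J(\hat f-f_0)=O_p(1)$.*

(ii) *If $f_0$ is constant, then $\|\hat f-f_0\|_n=O_p(\max\{n^{-1/2},\,n^{-2/3}\lambda^{-1/3}w_*^{-1/3}\})$.*

The *tensor product design* is the grid $\{1/m,2/m,\ldots,1\}^p$, with $n=m^p$ and $m\ge3$. By a *random design* we mean that the $\boldsymbol x_i$ are i.i.d. with a density bounded below by some $c>0$ on $[0,1]^p$, and that (3.1) holds conditionally on them.

**Corollary 1.** (Optimal Convergence) *Take the tensor product design or a random design. Use the weights (2.4) with $\gamma>3/4$, and let $\lambda\sim n^{-4/5}$. Then $\|\hat f-f_0\|_n=O_p(n^{-2/5})$. If $f_0$ is constant, the rate improves to $O_p(n^{-1/2})$.*

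Selection is governed by the thresholds

$$T_j=\sup\{2\langle\varepsilon,g^\circ\rangle_n:\ g\in\mathcal F_j,\ \|g\|_{\mathcal F}\le1\}. \tag{4.1}$$

**Theorem 2.** (Selection Consistency) *Take the tensor product design.*

(i) *For any weights and any $j\in U$, $P^j\hat f\equiv0$ if and only if $T_j\le\lambda w_j$. If $nw_j^2\lambda^2\xrightarrow{p}\infty$ for all $j\in U$, then $\Pr(P^j\hat f\equiv0\text{ for all }j\in U)\to1$.*

(ii) *Suppose that $\sigma_i^2\ge\sigma_0^2>0$ for all $i$ and $n$, and that $\lambda$ and $\lambda_0$ are nonrandom. Let the weights be nonrandom, independent of the errors, or given by (2.4). Then, conversely, $\Pr(P^j\hat f\equiv0\text{ for all }j\in U)\to1$ implies $nw_j^2\lambda^2\xrightarrow{p}\infty$ for all $j\in U$.*

The main result follows from Corollary 1 and part (i).

**Corollary 2.** (Nonparametric Oracle Property) *Take the tensor product design, the weights (2.4) with $\gamma>3/4$, and $\lambda\sim n^{-4/5}$. Then*

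$$\|\hat f-f_0\|_n=O_p(n^{-2/5})\qquad\text{and}\qquad\Pr\big(\{j:P^j\hat f\equiv0\}=U\big)\to1. \tag{4.2}$$

SBRZ left the case of random designs open. The same tools cover it when $\gamma>1$, which includes the value $\gamma=2$ used in their simulations.

**Corollary 3.** (Random Designs) *Take a random design, the weights (2.4) with $\gamma>1$, and $\lambda\sim n^{-4/5}$. Then (4.2) holds.*

**Remark 1.** SBRZ state the converse in Theorem 2 with no conditions on the variances or the weights, but some condition on each is necessary. If the errors vanish, then $T_j=0$ and the uninformative components are removed for every $\lambda$. If the errors are standard normal, take $w_j=T_j/\lambda$ for $j\in U$. This is a function of the data, since for such $j$ one can replace $\varepsilon$ by $y$ in (4.1). Then $P^j\hat f\equiv0$ always, although $nw_j^2\lambda^2=O_p(1)$ by (A.10) below. The converse plays no part in the oracle property.

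**Remark 2.** Corollary 1 of SBRZ names no design, but its proof quotes the random design result of Lin (2000). We treat both that setting and the grid needed for Corollary 2.

The statement fails for arbitrary designs. Take $p=1$, $\gamma=4$, no noise, and $f_0(x)=(x-1/2)^2$ in $\mathcal S^2$. Place a third of the points at each of $1/2$ and $1/2\pm\delta$, where $\delta=n^{-1/6}$. Compare $\tilde f$ in (2.2) with the function that equals $f_0$ on $[1/2-\delta,1/2+\delta]$ and follows its tangents outside. This gives $\|P^1\tilde f\|_{L_2}^2\le\|P^1\tilde f\|_{\mathcal F}^2\le8\delta$, so $w_1\ge(8\delta)^{-2}$. Comparing $\hat f$ with $0$ in (2.3) gives $\|P^1\hat f\|_{\mathcal F}\le\delta^4/(\lambda w_1)=o(\delta)$. Thus $\hat f$ varies by $o(\delta^2)$ over the design while $f_0$ varies by $\delta^2$, and the error is at least of order $n^{-1/3}$.

## 5. Conclusions and Further Work

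The np-oracle property of the ACOSSO follows from one inequality used at three resolutions, together with orthogonality and interpolation on the grid. The only probabilistic calculation behind Corollary 2 is that of the mean and variance of a quadratic form. For this reason fourth moments suffice, and since no kernel is diagonalized, periodicity is not needed.

We have not determined whether Corollary 3 holds for $3/4<\gamma\le1$. It would also be useful to have a version of Lemma 1 for models with interactions.

## A. Appendix

### A.1. Noise bound

We use two elementary facts. First, if a line $\ell$ agrees with $g\in\mathcal S^2$ at two points of a closed interval $I$, then $(g-\ell)'$ vanishes somewhere in $I$. Hence $|g-\ell|\le|I|\int_I|g''|$ on $I$, and

$$\sup_I\,(g-\ell)^2\le|I|^3\int_I(g'')^2. \tag{A.1}$$

Second, for a nonrandom symmetric matrix $A$, (3.1) gives

$$\mathrm E(\varepsilon'A\varepsilon)=\sum_iA_{ii}\sigma_i^2,\qquad \mathrm{Var}(\varepsilon'A\varepsilon)=\sum_iA_{ii}^2\mathrm{Var}(\varepsilon_i^2)+2\sum_{i\ne i'}A_{ii'}^2\sigma_i^2\sigma_{i'}^2\le2\mu^2\,\mathrm{tr}(A^2). \tag{A.2}$$

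The proof below combines piecewise polynomial approximation, in the spirit of Birman and Solomjak (1967), with the usual dyadic telescoping sum.

**Proof of Lemma 1.** Let $V_0\subset\mathbb R^n$ be the constant vectors. For $l\ge1$ put $r=2^l$. On the $j$th axis, place knots at $0,1/r,\ldots,1$ and at the order statistics of $x_{j,1},\ldots,x_{j,n}$ of ranks $\lceil an/r\rceil$, $a=1,\ldots,r$. Each interval between consecutive knots has length at most $1/r$ and has at most $n/r$ observations in its interior. Let $V_l$ consist of the value vectors of the additive, continuous, piecewise linear functions with these knots. The spaces $V_l$ are nested, and $\dim V_l\le3p\,2^l$.

Let $\Pi_l$ be the orthogonal projection onto $V_l$. We claim that

$$\|h-\Pi_lh\|_n\le4^{-l}J(h),\qquad h\in\mathcal F,\ l\ge0. \tag{A.3}$$

By the triangle inequality it suffices to take $h=g\in\mathcal F_j$. For $l=0$, note that $|g'|\le|\int g'|+\int|g''|\le2\|g\|_{\mathcal F}$, so $|g-g(1/2)|\le\|g\|_{\mathcal F}$. For $l\ge1$, interpolate $g$ linearly between the knots. By (A.1), the squared empirical norm of the error is at most $\sum_Ir^{-1}r^{-3}\int_I(g'')^2\le r^{-4}\|g\|^2_{\mathcal F}$. This proves (A.3).

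Now set $Q_l=\varepsilon'\Pi_l\varepsilon=n\|\Pi_l\varepsilon\|_n^2$ and $W=\sup_l(2^{-l}Q_l)^{1/2}$. By (A.2), $\mathrm EQ_l\le3p\mu2^l$ and $\mathrm{Var}\,Q_l\le6p\mu^22^l$. Therefore

$$\mathrm EW^2\le3p\mu+\sum_{l\ge0}2^{-l}\,\mathrm E|Q_l-\mathrm EQ_l|\le3p\mu+\mu\sqrt{6p}\sum_{l\ge0}2^{-l/2}\le12p\mu .$$

Given $k\ge1$, choose $L$ with $2^L\le k<2^{L+1}$. By nestedness and (A.3), $h=\Pi_Lh+\sum_{l\ge L}\Pi_{l+1}(h-\Pi_lh)$ in $\mathbb R^n$. The Cauchy–Schwarz inequality then gives

$$\begin{aligned}|\langle\varepsilon,h\rangle_n|&\le\|\Pi_L\varepsilon\|_n\|h\|_n+\sum_{l\ge L}\|\Pi_{l+1}\varepsilon\|_n\,4^{-l}J(h)\\&\le\frac W{\sqrt n}\Big\{2^{L/2}\|h\|_n+\sqrt2\,J(h)\sum_{l\ge L}2^{-3l/2}\Big\}\le\frac W{\sqrt n}\big\{k^{1/2}\|h\|_n+7k^{-3/2}J(h)\big\}.\end{aligned}$$

Take $Z=14W$. ∎

### A.2. Convergence rate

**Proof of Theorem 1.** Put $h=\hat f-f_0$ and $\tau=\lambda w_*$. We may assume $J_w(f_0)<\infty$, since this has probability tending to one. Comparing the values of (2.3) at $\hat f$ and $f_0$, and using $\tau J(h)\le\lambda J_w(\hat f)+\lambda J_w(f_0)$, we get

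$$\|h\|_n^2+\tau J(h)\le2\langle\varepsilon,h\rangle_n+2\lambda J_w(f_0).$$

Apply Lemma 1 with $k=\max\{1,(4Z^2/(n\tau^2))^{1/3}\}$, so that $Zn^{-1/2}k^{-3/2}\le\tau/2$. Then $2\langle\varepsilon,h\rangle_n\le\frac12\{Z^2k/n+\|h\|_n^2+\tau J(h)\}$, and hence

$$\|h\|_n^2+\tau J(h)\le\frac{Z^2k}n+4\lambda J_w(f_0)=O_p\big(\max\{n^{-1},n^{-4/3}\tau^{-2/3}\}\big)+4\lambda J_w(f_0). \tag{A.4}$$

If $f_0$ is constant, the last term vanishes and (ii) follows. Otherwise the hypotheses give $\tau^{-1}=O_p(n^{4/5})$ and $J_w(f_0)/w_*=O_p(1)$. The right side of (A.4) is then $O_p(\tau)$, which is (i). ∎

For the rest of this subsection and in Section A.3 we use the tensor product design. Random designs are treated in Section A.4.

On the grid, centered functions of different predictors are orthogonal under $\langle\cdot,\cdot\rangle_n$. In particular,

$$\|(P^jh)^\circ\|_n\le\|h\|_n. \tag{A.5}$$

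We also need to pass from $\|\cdot\|_n$ to the $L_2$ norm in (2.4). Let $g=P^jh$, $u=g^\circ$, and $u_a=u(a/m)$. For $1\le a<m$, apply (A.1) on $I_a=[(a-1)/m,(a+1)/m]$ to the line that agrees with $u$ at $a/m$ and $(a+1)/m$. This shows that $u^2\le C\{u_a^2+u_{a+1}^2+m^{-3}\int_{I_a}(g'')^2\}$ on $I_a$. Integrate over $I_a$ and sum over $a$. Since $\int g=0$ implies $\|g\|_{L_2}\le\|u\|_{L_2}$, we obtain from (A.5) that

$$\|P^jh\|_{L_2}\le C\{\|h\|_n+m^{-2}J(h)\},\qquad h\in\mathcal F. \tag{A.6}$$

**Lemma 2.** *If $\lambda_0\sim n^{-4/5}$, then $\|P^j\tilde f-P^jf_0\|_{L_2}$ is $o_p(1)$ for every $j$, and is $O_p(n^{-2/5})$ for $j\in U$.*

**Proof.** Put $h=\tilde f-f_0$ and $D=\|h\|_n+n^{-2/5}J(h)$. Compare the values of (2.2) at $\tilde f$ and $f_0$, use $J(h)^2\le2p\{S(\tilde f)+S(f_0)\}$, and apply Lemma 1 with $k=n^{1/5}$. The result is

$$\|h\|_n^2+\frac{\lambda_0}{2p}J(h)^2\le Zn^{-2/5}D+2\lambda_0S(f_0).$$

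Thus $D^2\le O_p(n^{-2/5})D+O_p(n^{-4/5})$, so that

$$\|h\|_n=O_p(n^{-2/5}),\qquad J(h)=O_p(1). \tag{A.7}$$

The first assertion now follows from (A.6).

For the second, we show that $\tilde f$ cannot be large between grid points while being small on them. Let $u=(P^j\tilde f)^\circ$, let $u_a=u(a/m)$ for $1\le a\le m$, and set $u_0=u_m$. Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. The periodic function $q(x_j)=\sum_{a=0}^mu_a\psi(mx_j-a)$ agrees with $u$ on the grid, and $\|P^jq\|_{\mathcal F}=m^2\|\psi''\|_{L_2}\|u\|_n$. Replacing $\tilde f$ by $\tilde f-u+q$ changes neither the fitted values nor the components $P^{j'}\tilde f$, $j'\ne j$. By minimality, $\|P^j\tilde f\|_{\mathcal F}\le Cm^2\|u\|_n$. Applying (A.6) to $u$ gives, for any response vector,

$$\|P^j\tilde f\|_{L_2}\le C\|(P^j\tilde f)^\circ\|_n. \tag{A.8}$$

For $j\in U$ we have $P^j\tilde f=P^jh$, so the right side is $O_p(n^{-2/5})$ by (A.5) and (A.7). ∎

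**Proof of Corollary 1.** By Lemma 2, the weights satisfy the hypotheses of Theorem 1, and

$$(\lambda w_j)^{-1}=O_p(n^{(4-2\gamma)/5})=o_p(n^{1/2}),\qquad j\in U. \tag{A.9}$$

If $f_0$ is not constant, then $w_*=O_p(1)$ and Theorem 1(i) gives the rate $n^{-2/5}$. If $f_0$ is constant, then (A.9) holds for every $j$ and Theorem 1(ii) gives the rate $n^{-1/2}$. ∎

### A.3. Oracle property

For $g\in\mathcal F_j$, (A.3) with $l=0$ says that $\|g^\circ\|_n\le\|g\|_{\mathcal F}$. Lemma 1 with $k=1$ therefore gives, for any design,

$$T_j\le2Zn^{-1/2}. \tag{A.10}$$

**Proof of Theorem 2(i).** Write $f=b+\sum_jg_j^\circ$, where $b\in\mathbb R$ and the components $g_j=P^jf$ vary freely. By orthogonality on the grid,

$$\|y-f\|_n^2=\|y-b\|_n^2+\sum_{j=1}^p\big\{\|g_j^\circ\|_n^2-2\langle y,g_j^\circ\rangle_n\big\}. \tag{A.11}$$

If $j\in U$, then $\langle f_0,g^\circ\rangle_n=0$ for all $g\in\mathcal F_j$. Hence $P^j\hat f$ minimizes

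$$R(g)=\|g^\circ\|_n^2-2\langle\varepsilon,g^\circ\rangle_n+\lambda w_j\|g\|_{\mathcal F},\qquad g\in\mathcal F_j.$$

If $T_j>\lambda w_j$, then $R(tg)<0=R(0)$ for some $g$ and small $t>0$, so $P^j\hat f\not\equiv0$. Suppose instead that $T_j\le\lambda w_j$, and let $g\not\equiv0$. Either $\|g^\circ\|_n>0$ and $R(g)\ge\|g^\circ\|_n^2>0$, or $\|g^\circ\|_n=0$ and $R(g)=\lambda w_j\|g\|_{\mathcal F}>0$. Thus $P^j\hat f\equiv0$. The second assertion follows from (A.10). ∎

**Proof of Corollary 2.** The rate is Corollary 1. By (A.9) and Theorem 2(i), all components in $U$ are removed with probability tending to one. If $j\notin U$, then Theorem 1(i) and (A.6) give $\|P^j\hat f-P^jf_0\|_{L_2}=o_p(1)$, so $\Pr(P^j\hat f\equiv0)\to0$. ∎

This completes the proof of the np-oracle property. It remains to treat the converse and random designs.

**Proof of Theorem 2(ii).** Fix $j\in U$. The functions $\phi_\nu=\sqrt2\cos(2\pi\nu x_j)$, $1\le\nu<m/2$, lie in $\mathcal F_j$ and are centered and orthonormal on the grid. The variable $\sqrt n\langle\varepsilon,\phi_1\rangle_n$ has variance at least $\sigma_0^2$. After standardization it is asymptotically normal, by (3.1) and Lyapunov's central limit theorem. Since $T_j\ge2\langle\varepsilon,\phi_1\rangle_n/\|\phi_1\|_{\mathcal F}$, we have $\liminf_n\Pr(\sqrt nT_j>M)>0$ for every $M$.

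Suppose there are variables $v_n$, independent of the errors, with $\Pr(v_n/2\le w_j\le2v_n)\to1$. By part (i),

$$\Pr(P^j\hat f\not\equiv0)\ge\Pr(\sqrt nT_j>2M)\,\Pr(\sqrt n\lambda v_n\le M)-o(1).$$

If the left side tends to zero, then $\sqrt n\lambda v_n\xrightarrow{p}\infty$, and the conclusion follows. For weights that are nonrandom or independent of the errors, take $v_n=w_j$.

For the weights (2.4), note that $\tilde f$ is linear in $y$. Thus $Q=n\|P^j\tilde f\|_{L_2}^2=y'Ay$ for a nonrandom positive semidefinite matrix $A$, and (A.11) shows that $Q=\varepsilon'A\varepsilon$ because $j\in U$. The eigenvalues of $A$ are bounded, by (A.8), (A.5), and $\|\tilde f\|_n\le2\|y\|_n$. So (A.2) gives $\mathrm{Var}\,Q\le C\,\mathrm{tr}A$ and $\mathrm EQ\ge\sigma_0^2\,\mathrm{tr}A$. Lemma 2, applied to noiseless data with regression function $\phi_\nu$, gives $\phi_\nu'A\phi_\nu/n\to1$ for each fixed $\nu$. By orthonormality, $\mathrm{tr}A\to\infty$. Hence $Q/\mathrm EQ\xrightarrow{p}1$, and we can take $v_n=(\mathrm EQ/n)^{-\gamma/2}$. ∎

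### A.4. Random designs

The bound on $\mathrm EZ^2$ in Lemma 1 is uniform over designs. By conditioning, Theorem 1, (A.7), and (A.10) therefore hold for random designs. In place of (A.6) we show that, with probability tending to one,

$$\|P^jh\|_{L_2}\le\|h\|_{L_2}\le C\{\|h\|_n+n^{-2/5}J(h)\}\qquad\text{for all }h\in\mathcal F\text{ and all }j. \tag{A.12}$$

Together with (A.7), this gives Lemma 2, and the proof of Corollary 1 then applies unchanged. The argument for (A.12) is standard. It uses a scale-dependent norm as in Eggermont and LaRiccia (2009) and a Hilbert–Schmidt bound as in Caponnetto and De Vito (2007).

**Proof of (A.12).** The first inequality holds because the constant term and the components of $h$ are orthogonal in $L_2$. For the second, put $k=n^{1/5}$ and give $\mathcal F$ the Hilbert norm defined by $N(h)^2=\|h\|_{L_2}^2+k^{-4}S(h)$. Rescale the Sobolev inequality $\sup g^2\le C\int_0^1\{g^2+(g'')^2\}$ to intervals of length $1/k$ and apply it to each component. This gives $h(\boldsymbol x)^2\le CkN(h)^2$. An $N$-orthonormal basis $(e_a)$ therefore satisfies $\sum_ae_a(\boldsymbol x)^2\le Ck$.

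With $\Delta_{ab}=\langle e_a,e_b\rangle_n-\mathrm E\langle e_a,e_b\rangle_n$, we have

$$\mathrm E\sum_{a,b}\Delta_{ab}^2\le\frac1n\,\mathrm E\Big\{\sum_ae_a(\boldsymbol x_1)^2\Big\}^2\le\frac{Ck^2}n\to0 .$$

Expanding $h$ in this basis and applying the Cauchy–Schwarz inequality gives, uniformly in $h$,

$$c\|h\|_{L_2}^2\le\mathrm E\,h(\boldsymbol x_1)^2\le\|h\|_n^2+o_p(1)\{\|h\|_{L_2}^2+n^{-4/5}J(h)^2\}.$$

This implies (A.12). ∎

**Proof of Corollary 3.** The rate is Corollary 1, and the informative components are retained by Theorem 1(i) and (A.12). For $j\in U$ we use the first order condition, as Zou (2006) does for the adaptive LASSO. If $g=P^j\hat f\not\equiv0$, then differentiating (2.3) along $\hat f+tg^\circ$ at $t=0$ gives

$$\lambda w_j\|g\|_{\mathcal F}=2\langle y-\hat f,g^\circ\rangle_n\le\big(T_j+2\|\hat f-f_0\|_n\big)\|g\|_{\mathcal F}.$$

The factor in parentheses is $O_p(n^{-2/5})$, whereas (A.9) gives $(\lambda w_j)^{-1}=o_p(n^{2/5})$ when $\gamma>1$. Hence $\Pr(P^j\hat f\not\equiv0)\to0$. ∎
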